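# A Short Convergence Proof for Over-the-Air Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation (AirComp) lets an edge server average many local models in one transmission, at the price of an aggregation error. Zhu, Shi, Zhou, Jiang, Chen, and Letaief quantified this price for federated averaging with multiple local updates and heterogeneous data. We give a short proof of their main convergence theorem and of its non-convex counterpart. The usual estimate of the client drift is not needed. We subtract from each local trajectory a random walk with a frozen gradient and the same sampling noise. What remains is exactly the error term of the descent inequality, and one induction with the triangle inequality bounds it. The proof covers the whole original range of learning rates and gives a smaller constant for the error caused by local updates.

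## I. Introduction

In federated learning (FL), edge devices train a common model while their data stay local. The standard algorithm, FedAvg [1], alternates several steps of stochastic gradient descent (SGD) on each device with an averaging step at a server. On a wireless uplink, the channel itself can compute the average by superposing the transmitted signals [2], [3]. The average then arrives with noise, and transceiver design depends on knowing how this noise affects training [4].

Zhu *et al.* [5] answered this question for AirFedAvg-M, in which each device transmits its model difference after $E$ local steps. Their main theorem [5, Theorem 1] bounds the optimality gap for strongly convex objectives, and [5, Theorem 2] treats non-convex objectives. The difficulty in both is that local gradients are evaluated away from the global model.

The customary remedy is to estimate the *client drift*, the mean-square displacement of the local models at every local step. These estimates fall into two families.

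The first, used in [6] and followed in [5], bounds the total drift in terms of itself and solves the resulting inequality. The second [7], [8] derives a recursion for the squared drift from a weighted Young inequality, unrolls it, and sums over the local steps. For convex objectives, such recursions can also exploit the non-expansiveness of a gradient step [7], [9]. Recent analyses under other noise and heterogeneity models still pass through drift or consensus estimates [10], [11].

Our argument is closer to the classical error analysis of Euler's method [12], in which an unsquared distance grows by a factor $1+\eta L$ per step. S. Wang *et al.* [13] used this device to compare noiseless local and centralized gradient descent under a uniform bound on the gradient divergence; see also [14, Proposition 5.4]. Related pathwise comparisons appear in the high-probability analyses [15], [16]. The quantity that we estimate is also bounded in [17, Lemma 5], under the same condition $\eta\le 1/(2LE)$. Our descent step is the standard one, as in [5], [6]. What we add is a direct induction for this quantity, which we have not found in earlier work.

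### A. Main Contributions

- We prove Theorems 1 and 2 of [5] without a drift lemma. Its place is taken by the induction step (13), which uses no Young inequality, implicit inequality, or geometric series.
- One argument serves both theorems. Strong convexity enters only at the end, through the Polyak–Łojasiewicz (PL) inequality.
- No assumption is strengthened, no constant is increased, and no learning rate is excluded. Remark 1 gives the comparison.

### B. Organization and Notation

Section II recalls two elementary inequalities, and Section III describes the algorithm. Section IV states the theorems, Section V compares the proof with earlier ones, and Section VI concludes. The complete proof is in the Appendix.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\mathbb E$ is expectation. There are $N$ devices, $E\ge1$ local steps per round, and $T$ rounds. We set $1/0=\infty$.

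## II. Preliminaries

**Definition 1 ($L$-Smoothness).** A differentiable function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

Integrating the gradient along the segment from $x$ to $x+u$ then gives

$$
f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|^2. \tag{1}
$$

**Definition 2 (Strong Convexity).** A differentiable function $f$ is $\mu$-strongly convex, with $\mu>0$, if $f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle+\frac\mu2\|u\|^2$ for all $x,u$.

Minimizing both sides over $u$ gives the PL inequality

$$
\|\nabla f(x)\|^2\ge 2\mu\,[f(x)-\min f]. \tag{2}
$$

Both properties are preserved by convex combinations, and together they force $\mu\le L$.

## III. System Model

### A. FL over Wireless Networks

Device $n$ has a loss $F_n:\mathbb R^d\to\mathbb R$ and a weight $p_n>0$, with $\sum_n p_n=1$. The goal is to minimize $F=\sum_n p_nF_n$. An initial model $\theta^0$ and learning rates $\eta_0,\eta_1,\dots$ are fixed in advance. In round $t$, each device receives the global model $\theta^t$ and computes

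$$
\theta_n^{t,0}=\theta^t,\qquad
\theta_n^{t,e+1}=\theta_n^{t,e}-\eta_t\big[\nabla F_n(\theta_n^{t,e})+\xi_n^{t,e}\big],\quad 0\le e<E. \tag{3}
$$

The bracket is the stochastic gradient, and $\xi_n^{t,e}$ is its sampling error.

### B. AirComp-based FedAvg

In AirFedAvg-M, the devices transmit their weighted model differences simultaneously. The server adds its estimate of their sum to the global model:

$$
\theta^{t+1}=\theta^t+\sum_{n=1}^N p_n\big(\theta_n^{t,E}-\theta^t\big)+\varepsilon^t. \tag{4}
$$

We call $\varepsilon^t$ the model aggregation error (MAE). Under the channel inversion of [5], $\varepsilon^t=w^t/\sqrt{\beta^t}$, where $w^t$ is fresh zero-mean receiver noise. The denoising factor $\beta^t$ may depend on the channels and on the transmitted vectors.

We use only two properties of the MAE. It has mean zero given the history up to the end of the local computations of round $t$, and its mean square error

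$$
\mathsf{MSE}^t:=\mathbb E\|\varepsilon^t\|^2
$$

is finite.

## IV. Convergence Analysis for AirFedAvg-M

We work under the assumptions of [5].

**Assumption 1 (Smoothness).** Every $F_n$ is $L$-smooth.

**Assumption 2 (Strong Convexity).** Every $F_n$ is $\mu$-strongly convex.

**Assumption 3 (Unbiased Gradients with Bounded Variance).** Given the history before local step $(t,e)$, the errors $\xi_1^{t,e},\dots,\xi_N^{t,e}$ have mean zero and are uncorrelated, and $\|\xi_n^{t,e}\|^2$ has mean at most $\sigma_n^2$.

This holds for independently drawn mini-batches with bounded variance. The conditioning and the absence of correlation are used in the same way in [5, Appendix A].

**Assumption 4 (Bounded Gradient Dissimilarity).** For some $\beta_1\ge1$ and $\beta_2\ge0$, and for all $x$,

$$
\sum_n p_n\|\nabla F_n(x)\|^2\le\beta_2+\beta_1\|\nabla F(x)\|^2 .
$$

Write $\bar\sigma^2=\sum_n p_n\sigma_n^2$ and $\sigma^2=\sum_n p_n^2\sigma_n^2$, and define

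$$
C_1=\frac{L^2E(E-1)}{2}\big(\bar\sigma^2+E\beta_2\big),\qquad C_2=LE\sigma^2,\qquad C_3=\frac L2 .
$$

The learning rates are required to satisfy

$$
0<\eta_t\le\min\left\{\frac1{2LE},\ \frac1{L\sqrt{2\beta_1E(E-1)}}\right\}. \tag{5}
$$

### A. Strongly Convex Case

**Theorem 1 (Optimality Gap under Strong Convexity).** Suppose that Assumptions 1–4 and (5) hold. Let $F^\star=\min F$ and $M^t=\prod_{i=t}^{T-1}(1-\mu\eta_iE/2)$, with $M^T=1$. Then

$$
\mathbb E F(\theta^T)-F^\star\le\big[F(\theta^0)-F^\star\big]M^0+\sum_{t=0}^{T-1}\big(C_1\eta_t^3+C_2\eta_t^2+C_3\mathsf{MSE}^t\big)M^{t+1}. \tag{6}
$$

*Proof.* See the Appendix. ∎

**Remark 1.** Theorem 1 of [5] is (6) with the same $M^t$, $C_2$, and $C_3$, and with $C_1$ replaced by

$$
\frac{L^2E(E-1)}{2}\Big(1+\frac1{2\beta_1}\Big)\big(\bar\sigma^2+2E\beta_2\big)\ \ge\ C_1 .
$$

Its learning-rate condition is (5) with $\beta_1$ replaced by the larger number $2\beta_1+1$. Since every $M^t$ is positive, our Theorem 1 implies it in full.

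**Remark 2.** The constant $C_3$ cannot be reduced. Take $F_n(x)=\frac L2\|x\|^2$, $\sigma_n=\beta_2=0$, $\theta^0=0$, and $T=1$. Then $\theta^1=\varepsilon^0$, and (6) is an equality.

This example also shows that $\mathsf{MSE}^t$ must be the total second moment, which is how [5] defines it. In the formula $\mathsf{MSE}^t=\sigma_w^2/\beta^t$ given there, $\sigma_w^2$ should therefore be read as $\mathbb E\|w^t\|^2$. If it denotes the variance per coordinate, a factor $d$ is needed.

### B. Non-Convex Case

**Theorem 2 (Stationarity without Convexity).** Suppose that Assumptions 1, 3, 4 and (5) hold, and that $F\ge F^{\inf}>-\infty$. With $\Phi=\sum_{t=0}^{T-1}\eta_t$,

$$
\frac1\Phi\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla F(\theta^t)\|^2
\le\frac4{E\Phi}\left[F(\theta^0)-F^{\inf}+\sum_{t=0}^{T-1}\big(C_1\eta_t^3+C_2\eta_t^2+C_3\mathsf{MSE}^t\big)\right]. \tag{7}
$$

*Proof.* See the Appendix. ∎

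By the comparison in Remark 1, this implies [5, Theorem 2].

## V. Discussions

### A. Why the Drift Estimate Can Be Omitted

Applying the triangle inequality directly to $\theta_n^{t,e}-\theta^t$ is too wasteful. It charges $e\sigma_n$ for $e$ sampling errors whose sum has size only $\sqrt e\,\sigma_n$. The standard proofs retain this cancellation by working with squares, and must then separate and control the cross terms.

Subtracting a random walk with the *same* sampling errors avoids both problems. All the cancellation takes place inside the walk, whose second moment is immediate. The remainder receives no fresh noise, so the triangle inequality suffices for it. Moreover, the final remainder is already the error that the descent step needs, so nothing is left to sum.

### B. Comparison with Earlier Proofs

Table I lists the operations used to control the local updates. The descent step and the iteration over rounds are essentially the same in all three approaches.

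**Table I. Steps used to control the local updates**

| Step | Self-bounding [5], [6] | Squared recursion [7], [8] | This paper |
|---|---|---|---|
| Reduction to $E$ drift terms | Jensen's inequality | Jensen's inequality | None |
| Separation of cross terms | Young twice, and Cauchy–Schwarz | Young at least twice, once with a tuned weight | None |
| Closing the estimate | Solve an implicit inequality | Unroll and bound a geometric sum | One induction step |
| Summation of drift bounds | Required | Required | None |

## VI. Concluding Remarks

The convergence of AirFedAvg-M with unbiased aggregation follows from one induction over the local steps and one descent inequality. The proof also separates the roles of the hypotheses:

- The local analysis uses only smoothness, the variance bound, and $\eta_t\le1/(2LE)$.
- Data heterogeneity and the second condition in (5) are used once, in (15).
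- The channel enters only through the mean and the second moment of the MAE.

## Appendix: Convergence Analysis for MAE in AirFedAvg-M

### A. Preliminaries

Fix a round $t$ and drop its index, so that $\theta=\theta^t$, $\eta=\eta_t$, and $\theta_n^e=\theta_n^{t,e}$. Let $\mathbb E_t$ be expectation given the history at the start of the round, and let $\|X\|_*=(\mathbb E_t\|X\|^2)^{1/2}$ be the corresponding $L^2$ norm. All iterates are square integrable, because the gradients are Lipschitz and the noises have finite second moments.

Under $\mathbb E_t$, the errors $\xi_n^e$ are centered and pairwise orthogonal. This follows from Assumption 3 by conditioning on the history before the later of the two steps.

Split each local trajectory (3) into a walk and a remainder:

$$
\theta_n^e=\theta-\eta\,(W_n^e+R_n^e), \tag{8}
$$

where

$$
W_n^e=e\nabla F_n(\theta)+\sum_{k=0}^{e-1}\xi_n^k,\qquad
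R_n^e=\sum_{k=0}^{e-1}\big[\nabla F_n(\theta_n^k)-\nabla F_n(\theta)\big]. \tag{9}
$$

Put $K_n=(\sigma_n^2+E\|\nabla F_n(\theta)\|^2)^{1/2}$. For $e\le E$, orthogonality gives

$$
\|W_n^e\|_*^2\le e^2\|\nabla F_n(\theta)\|^2+e\sigma_n^2\le eK_n^2. \tag{10}
$$

**Lemma 1 (Remainder Bound).** Under Assumptions 1 and 3, if $a:=\eta L\le 1/(2E)$, then

$$
\|R_n^e\|_*\le aK_n\,e\sqrt{e-1},\qquad 1\le e\le E. \tag{11}
$$

*Proof.* We have $R_n^1=0$. Suppose that (11) holds for some $e<E$. By smoothness and (8),

$$
\|R_n^{e+1}-R_n^e\|=\|\nabla F_n(\theta_n^e)-\nabla F_n(\theta)\|\le a\|W_n^e+R_n^e\|. \tag{12}
$$

The triangle inequality for $\|\cdot\|_*$ and (10) now yield

$$
\begin{aligned}
\|R_n^{e+1}\|_*&\le(1+a)\|R_n^e\|_*+a\|W_n^e\|_*\\
&\le aK_n\big[(1+a)\,e\sqrt{e-1}+\sqrt e\,\big]\le aK_n(e+1)\sqrt e .
\end{aligned} \tag{13}
$$

The last step holds because $(1+a)\sqrt{1-\frac1e}\le\big(1+\frac1{2e}\big)\big(1-\frac1{2e}\big)\le1$. ∎

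### B. Unbiased MAE

Set

$$
h=\eta E,\qquad g=\nabla F(\theta),\qquad
v=g+\frac1E\sum_n p_nR_n^E,\qquad z=\sum_n p_n\sum_{e=0}^{E-1}\xi_n^e .
$$

By (4), (8), and (9),

$$
\theta^{t+1}=\theta-hv-\eta z+\varepsilon. \tag{14}
$$

Here $\mathbb E_tz=0$, and $\mathbb E_t\|z\|^2\le E\sigma^2$ by orthogonality. Convexity of $\|\cdot\|^2$ and Lemma 1, followed by Assumption 4 and the second condition in (5), give

$$
\begin{aligned}
\mathbb E_t\|v-g\|^2&\le\eta^2L^2(E-1)\sum_n p_nK_n^2\\
&\le\eta^2L^2(E-1)\big(\bar\sigma^2+E\beta_2\big)+\tfrac12\|g\|^2 .
\end{aligned} \tag{15}
$$

Apply (1) to (14) and take $\mathbb E_t$. The term $\langle g,z\rangle$ has mean zero. So do the terms linear in $\varepsilon$, since $\varepsilon$ is centered given the local computations. Hence

$$
\begin{aligned}
\mathbb E_tF(\theta^{t+1})-F(\theta)
&\le\mathbb E_t\Big[-h\langle g,v\rangle+\tfrac L2\|hv+\eta z\|^2+\tfrac L2\|\varepsilon\|^2\Big]\\
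&\le\mathbb E_t\Big[-h\langle g,v\rangle+\tfrac h2\|v\|^2+L\eta^2\|z\|^2+\tfrac L2\|\varepsilon\|^2\Big]\\
&\le\tfrac h2\big(\mathbb E_t\|v-g\|^2-\|g\|^2\big)+C_2\eta^2+C_3\,\mathbb E_t\|\varepsilon\|^2 .
\end{aligned}
$$

The second line uses $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $Lh\le\frac12$, so it needs no independence between $v$ and $z$. The third line completes the square. Inserting (15) and taking the full expectation, we obtain

$$
\mathbb EF(\theta^{t+1})\le\mathbb EF(\theta^t)-\frac{\eta_tE}{4}\,\mathbb E\|\nabla F(\theta^t)\|^2+C_1\eta_t^3+C_2\eta_t^2+C_3\mathsf{MSE}^t. \tag{16}
$$

*1) Strongly Convex Case.* Let $\Delta_t=\mathbb EF(\theta^t)-F^\star$. By (2) and (16),

$$
\Delta_{t+1}\le\Big(1-\frac{\mu\eta_tE}2\Big)\Delta_t+C_1\eta_t^3+C_2\eta_t^2+C_3\mathsf{MSE}^t .
$$

Multiply by $M^{t+1}$, which is positive because $\mu\eta_iE\le\frac12$ for all $i$, and sum over $0\le t<T$. The terms $M^t\Delta_t$ telescope, which gives (6). ∎

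*2) Non-Convex Case.* Sum (16) over $0\le t<T$, use $\mathbb EF(\theta^T)\ge F^{\inf}$, and divide by $E\Phi/4$. This gives (7). ∎
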